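\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\Pick}{\mathsf{Pick}}
\newcommand{\Img}{\mathrm{Im}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{NP-Oracle-Based Functional Synthesis by Random Pivoting:\\
A Short Proof for Small Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional synthesis asks for circuits, called Skolem functions, that produce
an output satisfying a Boolean specification on every input for which such an
output exists. The main theorem of Juba and Meel states that if some Skolem
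functions use only $k$ distinct outputs, then a randomized algorithm with an NP
oracle can synthesize Skolem functions in time polynomial in $k$ and the size
of the specification.

We give a short, self-contained proof of this theorem. The algorithm keeps one
formula, whose solutions pair an input with a tuple of outputs. It repeatedly
takes the solution of least hash value and adds two constraints derived from
it. Of any two solutions, one would eliminate the other, so each step removes a
constant fraction of the solutions in expectation. The proof needs no
approximate counting, almost-uniform sampler, concentration bound, or analysis
of greedy set cover.
\end{abstract}

\section{Introduction}

A Boolean specification $F(X,Y)$ says which values of the outputs
$Y=\{Y_1,\ldots,Y_m\}$ are acceptable for each value of the inputs
$X=\{X_1,\ldots,X_n\}$. In functional synthesis one must turn it into circuits
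$\Psi=\langle\psi_1,\ldots,\psi_m\rangle$ with
$F(X,\Psi(X))\equiv\exists Y\,F(X,Y)$. Such circuits are called \emph{Skolem
functions} for $F$.

Practical synthesis tools are built on SAT solvers, which raises the question
of what can be synthesized in polynomial time with an NP oracle.
\citet[Theorem~8]{JM25} identify a broad sufficient condition. If $F$ has Skolem
functions that use only $k$ distinct outputs, then Skolem functions for $F$ can
be found in randomized time $\poly(n,m,|F|,k)$ with an NP oracle.

The difficulty is to find a short list of outputs that serves every input that
can be served. Juba and Meel approach it by greedy set cover, which calls for
an output serving many of the remaining inputs. The theorem can also be derived
from work on symmetric alternation, most directly from a recent procedure of
\citet{HV26}. Both routes estimate the sizes of exponentially large sets and
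use the estimates to look for a good next step.

We prove the theorem with a process in which a random step is good enough, so
that nothing has to be estimated. The proof consists of three observations.
\begin{enumerate}
\item If a formula has $M$ solutions, then each of them has the least value
under a random affine hash with probability at least $1/(8M)$.

\item Consider pairs $(\vec x,\vec v)$ of an input and a $k$-tuple of outputs
that serves it. \emph{Pivoting} on $(\vec x,\vec v)$ discards the pairs whose
input is served by $\vec v$, and the pairs whose tuple fails to serve $\vec x$.
Of any two pairs, one discards the other. Hence $O(n+km)$ pivots chosen by least
hash value discard all pairs with high probability.

\item A tuple that lists the $k$ promised outputs never fails. A pair containing
it can be discarded only because its input has been served. So when no pair is
left, the tuples of the pivots form the required list.
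\end{enumerate}
The algorithm is not told $k$, does not need every input to have an acceptable
output, and never returns incorrect functions.

Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:background}
describes earlier arguments and the ideas we borrow. Section~\ref{sec:greedy}
gives an example of the obstacle that greedy selection faces.
Section~\ref{sec:power} contains the proof and depends only on
Section~\ref{sec:prelims}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelims}

Capital letters denote blocks of Boolean variables and lowercase vectors denote
assignments. We assume $n,m\ge1$. A formula $G$ has size $|G|$ and set of
satisfying assignments, or \emph{solutions}, $\Sol(G)$. We call $\vec y$ a
\emph{witness} for $\vec x$ if $F(\vec x,\vec y)=1$, and write $D$ for the set
of inputs that have a witness.

\begin{definition}
A set $S\subseteq\{0,1\}^m$ is a \emph{cover} if it contains a witness for every
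$\vec x\in D$. The \emph{image} of Skolem functions $\Psi$ is
$\Img(\Psi)=\{\Psi(\vec x):\vec x\in D\}$.
\end{definition}

One NP query tests whether a given set $S$ is a cover, because this holds
exactly when $F(X,Y)\wedge\bigwedge_{\vec y\in S}\neg F(X,\vec y)$ is
unsatisfiable.

The image of Skolem functions is a cover. Conversely, as in \citet{JM25}, a
cover $S=\{\vec y_1,\ldots,\vec y_q\}$ gives Skolem functions $\Psi_S$ that
output the first witness on the list:
\[
\psi_i(X)=\bigvee_{j:\ \vec y_j[i]=1}
\Bigl(F(X,\vec y_j)\wedge\bigwedge_{l<j}\neg F(X,\vec y_l)\Bigr).
\]
Indeed, for $\vec x\in D$ the expression in parentheses holds for exactly one
$j\in\{1,\ldots,q\}$, and $\Psi_S(\vec x)=\vec y_j$ is a witness. For
$\vec x\notin D$ nothing is required. These circuits can be written down in
time $\poly(n,m,|F|,q)$.

\section{Background}\label{sec:background}

Two lines of work bear on the theorem, one on synthesis and one on Boolean
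matrices described by circuits.

\subsection{Synthesis with an NP Oracle}

Counterexample-guided methods use a solver to find an input on which a
candidate fails, and then refine the candidate \citep{JMS11,JSCTA15}. With
well-chosen candidates the number of refinements can be bounded: \citet{BCGKT96}
learn circuits from equivalence queries and an NP oracle by taking majority
votes of almost-uniform samples. \citet{JM25} adapt that method to uniquely
defined outputs. For small images they instead simulate greedy set cover. Each
round computes an approximate count and uses it to set the length of a hash on
$X$. It then extracts a new output from the hashed formula.

\subsection{Irrefutable Certificates and Tournaments}

\citet{GW99} observed that every Boolean matrix has either logarithmically many
rows that together have a $1$ in every column, or logarithmically many columns
that together have a $0$ in every row. Such sets are called \emph{collectively
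irrefutable certificates}. Finding them in a matrix given by a circuit is
closely tied to the inclusion $\mathrm{S}_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$,
which \citet{Cai07} proved using hashing, approximate counting and witness
sampling. \citet{FIKU08} recover the inclusion by approximately solving succinct
zero-sum games, and \citet{CR08} find certificates with a promise Arthur--Merlin
oracle.

The closest work to ours, and the simplest complete earlier route that we know,
is that of \citet[Theorem~5.2 and Corollary~5.3]{HV26}. Each round of their
procedure compares approximate counts of the zeros and ones in the remaining
submatrix to decide between a row and a column. Further approximate counts
guide a prefix search for a line that removes a constant fraction of the
opposite side. To deduce the synthesis theorem, index rows by $k$-tuples of
outputs and columns by pairs $(\vec x,\vec y)$. Put a $1$ where
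$F(\vec x,\vec y)=0$ or the tuple contains a witness for $\vec x$, and implement
the counting by the algorithm of \citet{Sto85}.

We keep the idea of eliminating on both sides, but take a row and a column
\emph{together}, at random. This removes the choice of side, the search for a
good line, and the approximate counter on which both depend. (Their procedure
is deterministic given a counting oracle, which their application needs and
ours does not.)

Our ingredients are classical. Passing to row--column pairs is a Boolean
version of the symmetrization of a zero-sum game \citep{BvN50}. An average
vertex of a tournament dominates half of the others; this is the standard way
to obtain small dominating sets, used for example by \citet{Ko83}.
\citet{Jer09} treats both that principle and Cai's theorem by approximate
counting in bounded arithmetic. Lemma~\ref{lem:pick} is the isolation
calculation of \citet{VV86}, and bounds of its kind for the minimum under
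pairwise independence appear in \citet{BCFM00}. Our contribution is the way
these are combined, and we prove everything that we use.

\section{A Limitation of Greedy Selection}\label{sec:greedy}

The proof in \citet{JM25} takes its next output from a solution of
$F(X,Y)\wedge H(X)$, where $H$ restricts $X$ to the unserved inputs in one hash
cell. It asserts that this output is likely to serve many inputs. That step
needs a further argument, even for $k=1$ and a uniformly random solution.

\begin{proposition}
Let $m=2n$ and $F(X,Y)=((Y_1,\ldots,Y_n)=X)\vee(Y=1^{2n})$. Then $F$ has Skolem
functions with image size $1$. Yet for every satisfiable $H(X)$, in all but at
most a $2^{-n}$ fraction of the solutions $(\vec x,\vec y)$ of $F\wedge H$, the
output $\vec y$ is a witness for $\vec x$ alone.
\end{proposition}

\begin{proof}
The constant $1^{2n}$ is a witness for every input. Any other output is a
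witness only for the input given by its first $n$ bits. Each input has at least
$2^n$ witnesses, and just one of them is $1^{2n}$.
\end{proof}

The example does not affect the truth of the theorem. It shows why we hash the
outputs along with the inputs, and why we let each chosen input constrain the
outputs chosen later.

\section{The Power of Random Pivots}\label{sec:power}

We first say how a pivot is chosen, then show that it makes progress, and
finally prove the theorem.

\subsection{Choosing a Pivot}

For a satisfiable formula $G$ on $N$ variables, the procedure $\Pick(G)$ draws
a uniformly random affine map $h(\vec w)=A\vec w+\vec b$ from $\mathbb F_2^N$
to $\mathbb F_2^{N+1}$. It returns the solution $\vec w$ of $G$ for which the
string $(h(\vec w),\vec w)$ is lexicographically least. That string is found
bit by bit with $2N+1$ NP queries.

\begin{lemma}\label{lem:pick}
If $G$ has $M\ge1$ solutions, then $\Pick(G)$ returns each of them with
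probability at least $1/(8M)$.
\end{lemma}

\begin{proof}
For $\vec u\ne\vec w$, the values $h(\vec u)$ and $h(\vec w)$ are independent
and uniform: their sum $A(\vec u+\vec w)$ is uniform, and $h(\vec w)$ is uniform
given $A$. Take the integer $\ell\le N+1$ with $2M\le2^\ell<4M$, and put
$p=2^{-\ell}$. A solution $\vec w$ is returned whenever it is the only solution
whose hash begins with $\ell$ zeros. By the union bound, this has probability
at least $p-(M-1)p^2\ge p/2\ge1/(8M)$.
\end{proof}

Note that $M$ and $\ell$ occur only in the analysis.

\subsection{A Pivot Removes a Constant Fraction}

Fix any formula $C(X,V)$. To \emph{pivot} on a solution $(\vec x,\vec v)$ of a
formula $G(X,V)$ is to replace $G$ by
\[
G(X,V)\wedge\neg C(X,\vec v)\wedge C(\vec x,V).
\]
The pivot \emph{removes} the solutions of $G$ that violate one of the two new
constraints.

\begin{lemma}\label{lem:pivot}
If $G$ has $M\ge1$ solutions, then pivoting on $\Pick(G)$ removes at least
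$M/16$ of them in expectation.
\end{lemma}

\begin{proof}
Take solutions $\vec w=(\vec x,\vec v)$ and $\vec w'=(\vec x',\vec v')$,
possibly equal. If $C(\vec x',\vec v)=1$, then pivoting on $\vec w$ removes
$\vec w'$. If $C(\vec x',\vec v)=0$, then pivoting on $\vec w'$ removes
$\vec w$. Hence, writing $d(\vec w)$ for the number of solutions that $\vec w$
removes, we have $\sum_{\vec w\in\Sol(G)}d(\vec w)\ge M^2/2$. By
Lemma~\ref{lem:pick}, the expected number removed is at least
$\frac1{8M}\cdot\frac{M^2}2=\frac M{16}$.
\end{proof}

\subsection{Synthesis for Small Images}

Algorithm~\ref{alg:main} tries the image sizes $r=1,2,\ldots$ in turn. In stage
$r$, the variables $V=(V^1,\ldots,V^r)$ are $r$ copies of $Y$, and $C(X,V)$ says
that some entry of $V$ is a witness for $X$. Every call to $\Pick$ uses fresh
randomness.

\begin{algorithm}[ht]
\caption{Synthesis by random pivoting}\label{alg:main}
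\begin{algorithmic}[1]
\FOR{$r=1,2,3,\ldots$}
  \STATE $C(X,V)\gets\bigvee_{j=1}^rF(X,V^j)$;\quad $G\gets C$;\quad
         $S\gets\emptyset$;\quad $N\gets n+rm$
  \WHILE{$G$ is satisfiable}
    \STATE \textbf{if} this stage has made $22N$ pivots \textbf{then return}
           failure
    \STATE $(\vec x,\vec v)\gets\Pick(G)$;\quad add the $r$ entries of $\vec v$
           to $S$
    \STATE $G\gets G\wedge\neg C(X,\vec v)\wedge C(\vec x,V)$
  \ENDWHILE
  \STATE \textbf{if} $S$ is a cover \textbf{then return} $\Psi_S$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $F(X,Y)$ has Skolem functions $\Psi^*$ with $|\Img(\Psi^*)|=k$.
Given only $F$ and an NP oracle, Algorithm~\ref{alg:main} always halts in time
$\poly(n,m,|F|,k)$. It returns Skolem functions for $F$ with probability at
least $1/2$, and otherwise reports failure.
\end{theorem}

\begin{proof}
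The algorithm returns $\Psi_S$ only when $S$ is a cover, so any functions it
returns are correct. If $k=0$, then $F$ is unsatisfiable and stage $1$ returns
at once. Assume $k\ge1$.

\textbf{There are at most $k$ stages.} Suppose that stage $k$ is reached and
does not report failure, so that $G$ becomes unsatisfiable. Let $\vec v^*$ list
$\Img(\Psi^*)$, and take any $\vec x'\in D$. The pair $(\vec x',\vec v^*)$ is a
solution at the start of the stage, so some pivot $(\vec x,\vec v)$ removes it.
This means that $C(\vec x',\vec v)=1$ or $C(\vec x,\vec v^*)=0$. The pivot
satisfies $C$, so $\vec x\in D$ and therefore $C(\vec x,\vec v^*)=1$. It follows
that $C(\vec x',\vec v)=1$, so $S$ contains a witness for $\vec x'$. Thus $S$ is
a cover and the algorithm returns.

\textbf{Failure is unlikely.} Stage $r$ starts with at most $2^N$ solutions. Let
$M_t$ be the number left after $t$ pivots, with $M_t=0$ if the loop ended
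earlier. Lemma~\ref{lem:pivot} gives
$\mathbb E[M_{t+1}]\le\frac{15}{16}\,\mathbb E[M_t]$. Since $(15/16)^{22}<1/4$
and $N\ge r+1$, the stage fails with probability
\[
\Pr[M_{22N}\ge1]\le\mathbb E[M_{22N}]\le2^N4^{-N}\le2^{-r-1}.
\]
The sum of these bounds over all $r\ge1$ is $1/2$.

\textbf{The time is polynomial.} Each of the at most $k$ stages makes at most
$22(n+km)$ pivots. A pivot takes $O(n+km)$ oracle queries, appends at most $2k$
copies of $F$ to $G$, and adds at most $k$ outputs to $S$. So all queries, and
the circuits $\Psi_S$, are constructed in time $\poly(n,m,|F|,k)$.
\end{proof}

Since failure is reported, $s$ independent runs reduce its probability to at
most $2^{-s}$, and repeating until success gives a zero-error algorithm with
expected time $\poly(n,m,|F|,k)$. This establishes Theorem~8 of \citet{JM25} in
full.

For $k\ge1$, the cover we obtain has at most $22k(n+km)$ elements. An exact
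greedy algorithm would give $O(kn)$, which is smaller when $km$ is much larger
than $n$. The proof in \citet{JM25} quotes $O(k\log n)$ for the greedy bound,
but the logarithm in that bound is of the number of inputs, which can be $2^n$.
Neither size bound is part of their theorem, and we claim neither.

\section{Conclusion}\label{sec:conclusion}

We have reproved that, with an NP oracle and randomness, Skolem functions can
be synthesized in time polynomial in the size of the specification and the
smallest image size. Once inputs are paired with tuples of outputs, any two
candidates are comparable: one of them removes the other. An average candidate
therefore makes progress, and a single pairwise independent hash per step is
enough to choose one.

\end{document}
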